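# Regret Bounds from the Thompson Sampling Information Ratio Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit problems whose mean rewards belong to an arbitrary class. For nonlinear models, the information ratio that one can usually bound measures information about the *parameter*. Existing general regret bounds based on it pay for the entropy of the models. Bounds that pay only for the entropy of the optimal action require control of mixtures of models. We show that neither is needed.

Let $\Gamma$ be the worst-case Thompson Sampling information ratio of the class, in its variance form. Thompson Sampling with a random, tuning-free schedule of repeated actions has Bayesian regret $O(\Gamma\sqrt{T(1+\mathrm H(A^\star))}\log^2T)$. A prior-free variant satisfies the same bound for every parameter, with $\log|\mathcal A|$ in place of $\mathrm H(A^\star)$.

This rate cannot be improved in general, up to logarithms. In particular, no policy can replace $\Gamma$ by the familiar $\sqrt\Gamma$. Ordinary Thompson Sampling does not satisfy the bound, and its rate-distortion analogue fails for every policy. Conversely, a small ratio is necessary for all subproblems to have small regret. As an application, we obtain frequentist regret $\tilde O(d^{3/2}\sqrt T)$ for aligned logistic bandits, with no dependence on the slope, even when the link is an unknown sigmoidal function.

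## 1 Introduction

The information-theoretic analysis of Russo and Van Roy (2016) separates two costs: the regret paid per unit of information, called the information ratio, and the information needed to identify the optimal action $A^\star$. For nonlinear models the first cost is hard to control. Conditioning on $A^\star$ averages many reward functions, and the average need not belong to the class. One therefore often measures information about the parameter $\Theta$ instead. We call the resulting quantity the *standard* ratio. It is the lifted ratio of Neu et al. (2022), and it also arises when action labels are duplicated to make $\Theta\mapsto A^\star$ one-to-one.

Gouverneur et al. (2024) drew attention to a difficulty with this substitution. Dong et al. (2019) had combined a bound on the standard ratio of Thompson Sampling (TS) for logistic bandits with the rate-distortion theorem of Dong and Van Roy (2018). Gouverneur et al. observed that this theorem needs a different, compressed ratio. They avoided the problem by covering the parameter space, at a cost logarithmic in the slope $\beta$. Their observation leaves a general question:

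> Does a small standard information ratio guarantee small regret when there are few decisions but arbitrarily many models?

Covering cannot answer this question. A class on $K$ actions may have metric entropy of order $K$, and then covering does no better than the unstructured rate $\sqrt{KT}$.

The same obstacle appears for the decision-estimation coefficient (DEC). Its upper bounds involve either the complexity of estimating the model (Foster et al., 2021) or the convex hull of the class (Foster et al., 2022; Chen et al., 2024). For convex ridge functions, Bakhtiari et al. (2025) and Li (2026) get around it by covering the class with a controlled number of convex pieces.

| Analysis | Regret upper bound | Note |
|---|---|---|
| Russo and Van Roy (2016) | $\sqrt{\Gamma^{\rm action}\,T\,\mathrm H(A^\star)}$ | ratio involves mixtures of models |
| Dong and Van Roy (2018) | $\sqrt{\Gamma^{\rm compressed}\,T\,\mathrm H(\psi)}+\varepsilon T$ | mixtures within cells of a partition $\psi$ |
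| Gouverneur et al. (2024) | $\sqrt{\Gamma T(\mathrm H(\Theta_\varepsilon)+\varepsilon\beta T)}$ | standard ratio, cover of the models |
| This paper | $\Gamma\sqrt{T(1+\mathrm H(A^\star))}\log^2T$ | standard ratio, any class |

*Table 1: Ways to turn an information ratio into a regret bound, up to constants.*

Our contributions are the following.

- We answer the question affirmatively, in both the Bayesian and frequentist settings. To our knowledge, this is the first bound in terms of the standard ratio and the action entropy that assumes nothing about the size or convexity of the class.
- We give classes on which every policy has regret $\tilde\Omega(\Gamma\sqrt{T\log K})$.
- We show that the gap noticed by Gouverneur et al. cannot be closed in its original general form. A constant standard ratio does not give an action-entropy bound for ordinary TS, nor a rate-distortion bound for any policy.
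- We prove a converse, so that the standard ratio characterizes, up to polynomial factors, when all subproblems admit $\sqrt T$ regret.
- We treat aligned bandits with an unknown sigmoidal link. This addresses, in the aligned case, both directions proposed by Gouverneur et al.: other links and frequentist guarantees.

The proof adapts the leave-one-out argument behind the inference dimension of Kane et al. (2017) to noisy rewards and cumulative regret.

Section 2 describes the setting and Section 3 the algorithm. Section 4 states the results, Section 5 proves the upper bound, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Problem Setup

Let $\mathcal A$ be a set of $K$ actions and $\mathcal O$ an arbitrary parameter set. Each $\theta\in\mathcal O$ has a mean reward function $f_\theta:\mathcal A\to[0,1]$ and a fixed maximizer $\pi_\star(\theta)$. The map $\pi_\star$ need not be one-to-one.

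At time $t$ the agent chooses $A_t$ and observes a conditionally independent reward $R_t\sim\mathrm{Bern}(f_\Theta(A_t))$. With $A^\star=\pi_\star(\Theta)$,
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(f_\Theta(A^\star)-f_\Theta(A_t)\big).$$
We write $\mathbb E$ when $\Theta$ is drawn from a prior under which $(f_\Theta,A^\star)$ is measurable, and $\mathbb E_\theta$ when $\Theta=\theta$ is fixed. Throughout, $T\ge3$, logarithms are natural, and $c,C>0$ are absolute constants that may change from line to line.

## 3 Thompson Sampling and the Information Ratio

For a finitely supported distribution $\mu$ on $\mathcal O$, let $\Theta,\Theta',\Theta''$ be independent draws from $\mu$ and put $\hat A=\pi_\star(\Theta'')$. Define
$$\Delta(\mu)=\mathbb E[f_\Theta(A^\star)-f_\Theta(\hat A)],\qquad V(\mu)=\mathbb E\big[\mathbb V[f_\Theta(\hat A)\mid\hat A]\big]=\tfrac12\mathbb E\big[(f_\Theta(\hat A)-f_{\Theta'}(\hat A))^2\big].\tag{1}$$
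The *standard information ratio* of the class at scale $\varepsilon\ge 0$ is
$$\Gamma_\varepsilon=\max\Big\{1,\ \sup_{\mu:\,\Delta(\mu)>\varepsilon}\frac{\Delta(\mu)^2}{V(\mu)}\Big\},\qquad \Gamma=\Gamma_0 .$$

Pinsker's inequality gives $\mathrm I(\Theta;R\mid\hat A)\ge2V(\mu)$, and the information-ratio analyses cited above bound mutual information through such a variance. In the other direction,
$$D_{\rm KL}(\mathrm{Bern}(p)\Vert\mathrm{Bern}(q))\le\frac{(p-q)^2}{q(1-q)}\le\tfrac{16}{3}(p-q)^2\qquad\text{for }q\in[\tfrac14,\tfrac34].\tag{2}$$
The variance and mutual-information forms of the ratio therefore agree up to constants when the means lie in $[1/4,3/4]$. This is the case in all our lower bounds.

Ordinary TS draws one action from the posterior of $A^\star$ and plays it once. Our variant occasionally draws several actions and repeats them. Let $\mathcal S$ be the set of pairs $(m,r)\in\{1,2,4,\dots\}^2$ with $mr\le T$, and let $Z=\sum_{(m,r)\in\mathcal S}1/(mr)$.

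**Algorithm 1: Thompson Sampling with repetitions.** Repeat the following *epoch* until $T$ rounds have been played.

1. Draw a schedule $(m,r)\in\mathcal S$ with probability $1/(Zmr)$.
2. Draw $m$ independent actions from the current posterior $p$ of $A^\star$.
3. Play each of them $r$ times.
4. Update the posterior.

The algorithm uses only the prior and the horizon. The prior-free variant starts from the uniform $p$ and replaces step 4 by the multiplicative update of Section 5.3.

## 4 Main Results

We first define the configurations that obstruct learning. They are a noise-tolerant version of those defining the fragility dimension of Dong et al. (2019). They are also close to the star configurations of Hanneke and Yang (2015) and Foster et al. (2021), and to the uninformative configurations of Bakhtiari et al. (2025) and Li (2026).

**Definition 1.** Let $v>0$ and $0<\lambda\le1/2$. Parameters $\theta_1,\dots,\theta_n$, with $a_i=\pi_\star(\theta_i)$, form a *$(v,\lambda)$-fragile family* if there are reals $b,y_1,\dots,y_n$ such that
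$$f_{\theta_i}(a_i)\ge b\ge y_i+v\quad\text{for all }i,\qquad |f_{\theta_j}(a_i)-y_i|\le\lambda v\quad\text{for all }i\ne j.$$
For $k\ge1$, the problem is *$(k,\lambda)$-robust* if every such family with $v\ge2/T$ has at most $k$ members.

**Theorem 2.** *Suppose the problem is $(k,\lambda)$-robust. For every prior, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le C\lambda^{-1}\sqrt{kT(1+\mathrm H(A^\star))}\,\log^2T.$$
*The prior-free variant, given $k$ and $\lambda$, satisfies the same bound for $\sup_\theta\mathbb E_\theta[\mathrm{Regret}(T)]$, with $\log K$ in place of $\mathrm H(A^\star)$.*

**Proposition 3.** *If $\Gamma_{1/T}\le\gamma$, then the problem is $(8\gamma,(8\gamma)^{-1/2})$-robust.*

Both statements are proved in Section 5. Together they give our main result.

**Theorem 4.** *For every class and every prior, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le C\,\Gamma_{1/T}\sqrt{T(1+\mathrm H(A^\star))}\,\log^2T.$$
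*The prior-free variant satisfies*
$$\sup_{\theta\in\mathcal O}\mathbb E_\theta[\mathrm{Regret}(T)]\le C\,\Gamma_{1/T}\sqrt{T(1+\log K)}\,\log^2T.$$

*Proof.* By Proposition 3, Theorem 2 applies with $\lambda^{-1}\sqrt k=8\Gamma_{1/T}$. ∎

The factor $\Gamma$, where one would expect $\sqrt\Gamma$, is unavoidable, and it must multiply $\sqrt{\log K}$.

**Theorem 5.** *Let $D$ be a sufficiently large integer. Let $h\ge1$ and $n$ be integers with $h^3\log D\le D$ and $16D^2\le n\le e^{D/4}$, and put $T=hn$. There are a class with $K=D^{3h}$ actions and $\Gamma\le CD$, and a prior, such that every policy has*
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac D7\sqrt{\frac{T\log K}{\log D}}.$$

Two other natural strengthenings of Theorem 4 fail as well.

**Proposition 6.** *Let $T\ge3$.*

*(a) There are a class with $\Gamma\le96$ and $K=4T^2$, and a prior, for which ordinary TS has expected regret at least $T/16$.*

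*(b) For every $\delta\in(0,1/16]$, there are a finite class with $\Gamma\le240$ and a prior for which every policy has expected regret at least $T/8$. Yet $\mathcal O$ has a partition into $4T$ cells such that $\pi_\star(\theta')$ is $2\delta$-optimal for $\theta$ whenever $\theta,\theta'$ share a cell.*

The partition in (b) meets the distortion requirement of Dong and Van Roy (2018). Their general theorem is therefore false if the compressed ratio is replaced by the standard one, even after changing the policy.

For the converse, a *subproblem* consists of an action set $\mathcal B\subseteq\mathcal A$ and the parameters $\pi_\star^{-1}(\mathcal B)$.

**Proposition 7.** *Suppose the means lie in $[1/4,3/4]$, and let $0<\varepsilon<1\le\rho$. If every subproblem has minimax regret at most $\rho\sqrt n$ at every horizon $n\le(20\rho/\varepsilon)^2$, then $\Gamma_\varepsilon\le C\rho^2\log(e/\varepsilon)$.*

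Passing to a subproblem cannot increase $\Gamma_\varepsilon$. So for such classes, indexed by any size parameter $d$, the following are equivalent:

- all subproblems have minimax regret at most $\mathrm{poly}(d,\log K,\log T)\sqrt T$;
- $\Gamma_\varepsilon\le\mathrm{poly}(d,\log K,\log(1/\varepsilon))$.

Finally, we return to logistic bandits. Call $g:[-1,1]\to[0,1]$ *sigmoidal* if it is nondecreasing, concave on $[0,1]$, and satisfies $g(x)+g(-x)=1$. Logistic and probit links of every slope qualify, as does their step-function limit.

**Corollary 8.** *Let $\mathcal W$ be any set of unit vectors in $\mathbb R^d$, and let the action set, possibly infinite, contain $\mathcal W$ and lie in the unit ball. Suppose the mean reward is $g(\langle a,w\rangle)$, where both $w\in\mathcal W$ and the sigmoidal link $g$ are unknown. There is a policy with*
$$\sup_{w,g}\mathbb E_{w,g}[\mathrm{Regret}(T)]\le C\,d^{3/2}\sqrt T\log^3T.$$

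The general frequentist bounds of Faury et al. (2020) and Abeille et al. (2021) assume a known link and contain a term exponential in the slope. The latter remove that term for special action sets, such as the full ball.

Corollary 8 is the case of alignment constant $\alpha=1$ in Gouverneur et al. (2024), and some such restriction is necessary. For each fixed $\alpha\in(0,1)$, Dong et al. (2019) construct exponentially many parameters whose optimal actions have negative inner product with all the other parameters. With $N$ such parameters and a uniform prior, the mutual-information ratio is of order $N/\log N$ as $\beta\to\infty$. Thus the bound $\frac92d\alpha^{-2}$ stated by Gouverneur et al. cannot hold for all $\alpha<1$. We do not use it.

## 5 Analysis

The proof never estimates the model. We first show that a small ratio forbids large fragile families. Then we show that measuring a few random actions accurately gives evidence about most other actions, and that this evidence pays for the regret.

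### 5.1 Bounding the size of fragile families

*Proof of Proposition 3.* Put $\lambda=(8\gamma)^{-1/2}$. Suppose a $(v,\lambda)$-fragile family with $v\ge2/T$ has $n>8\gamma$ members. Write $E_{ij}=f_{\theta_j}(a_i)-y_i$, so that $E_{ii}\ge v$.

Let $\mu$ give $\theta_i$ weight $w_i\propto1/E_{ii}$, and put $u=\sum_iw_iE_{ii}\ge v$. Every term of this sum equals $u/n$. Hence
$$Q:=\sum_{i,j}w_iw_jE_{ij}^2\le\frac{u^2}n+\lambda^2v^2<\frac{u^2}{4\gamma}.$$
A variance is at most the second moment about any point, so $V(\mu)\le Q$. Also,
$$\Delta(\mu)=u-\sum_{i,j}w_iw_jE_{ij}\ge u-\sqrt Q>\frac u2\ge\frac1T.$$
Thus $\Delta(\mu)^2/V(\mu)>\gamma$, a contradiction. ∎

### 5.2 Lower bounding the information gained in an epoch

Fix a distribution $p$ on $\mathcal A$ and a scale $v\ge2/T$, and put $\sigma=\lambda v/2\le v/4$. Draw $X_1,\dots,X_m$ independently from $p$ and play each $r$ times. Let $\hat y_i$ be the empirical mean for $X_i$, and let $\hat M=\max_i\hat y_i$.

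For every action, played or not, define
$$U(a)=\sup\Big\{f_{\theta'}(a):\ \pi_\star(\theta')=a,\ \max_{1\le i\le m}|f_{\theta'}(X_i)-\hat y_i|\le\sigma\Big\},$$
with $\sup\emptyset=-\infty$. This is the largest plausible value of $a$ under the hypothesis that $a$ is optimal. Define the multiplier
$$W(a)=\begin{cases}2&\text{if }U(a)>\hat M+2v,\\ 1/2&\text{if }U(a)<\hat M-\sigma,\\ 1&\text{otherwise.}\end{cases}$$

**Lemma 9.** *Suppose the problem is $(k,\lambda)$-robust and $r\ge2\log(2m^2)/(\lambda v)^2$. Fix $\theta$, let $a^\star=\pi_\star(\theta)$, and let $q=p\{a:f_\theta(a^\star)-f_\theta(a)\ge5v\}$. Then*
$$\mathbb E_\theta\Big[\log\frac{W(a^\star)}{\sum_ap(a)W(a)}\Big]\ge\frac q2-\frac{6k}m.$$

*Proof.* Write $f=f_\theta$, $f^\star=f(a^\star)$, $M=\max_{1\le i\le m}f(X_i)$ and $s=\mathbb P(M\ge f^\star-3v)$. Let $G$ be the event that $|\hat y_i-f(X_i)|\le\sigma$ for all $i$. Hoeffding's inequality and a union bound give $\mathbb P(G^c)\le1/m$. On $G$ we have $|\hat M-M|\le\sigma$.

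*The optimal action.* On $G$, $U(a^\star)\ge f^\star\ge\hat M-\sigma$, so $W(a^\star)\ge1$. If also $M<f^\star-3v$, then $W(a^\star)=2$. Since $W\ge1/2$ always,
$$\mathbb E[\log W(a^\star)]\ge(1-s-2/m)\log2.\tag{3}$$

*Leaving one out.* Draw an additional independent action $X_0\sim p$, which is not played. Given a level $b$, call $i\in\{0,\dots,m\}$ *exceptional* if $f(X_i)\le b-v$ and some $\theta_i$ satisfies
$$\pi_\star(\theta_i)=X_i,\qquad f_{\theta_i}(X_i)\ge b,\qquad |f_{\theta_i}(X_j)-f(X_j)|\le\lambda v\ \text{ for all }j\in\{0,\dots,m\}\setminus\{i\}.$$
The witnesses of the exceptional indices form a $(v,\lambda)$-fragile family, with $y_i=f(X_i)$. So at most $k$ indices are exceptional.

If $b$ is a symmetric function of $X_0,\dots,X_m$, exchangeability shows that $0$ is exceptional with probability at most $k/(m+1)$. On $G$, every parameter in the definition of $U$ is within $2\sigma=\lambda v$ of $f$ at $X_1,\dots,X_m$. Therefore, for every such $b$,
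$$\mathbb P\big(G,\ f(X_0)\le b-v,\ U(X_0)>b\big)\le k/m.\tag{4}$$

*Few actions are doubled.* Take $b=v+\max_{0\le i\le m}f(X_i)$. If $G$ holds, $f(X_0)\le M$ and $W(X_0)=2$, then $U(X_0)>M+v=b$. Exchangeability also gives $\mathbb P(f(X_0)>M)\le1/m$. By (4),
$$\mathbb P(W(X_0)=2)\le(k+2)/m.\tag{5}$$

*Bad actions are halved.* Take $b=f^\star-4v$. The event $\{f(X_0)\le f^\star-5v,\ M\ge f^\star-3v\}$ has probability $qs$. On this event, if $G$ holds and $U(X_0)\le b$, then $U(X_0)\le M-v<\hat M-\sigma$. By (4),
$$\mathbb P(W(X_0)=1/2)\ge qs-(k+1)/m.\tag{6}$$

Using $\log x\le x-1$ with (5) and (6),
$$\mathbb E\Big[\log\sum_ap(a)W(a)\Big]\le\mathbb E[W(X_0)]-1\le-\frac{qs}2+\frac{3k+5}{2m}.$$
Subtract this from (3). The lemma follows because $(1-s)\log2+qs/2\ge q/2$ and $(3k+5)/2+2\log2\le6k$. ∎

### 5.3 Upper bounding the expected regret

*Proof of Theorem 2.* Let $H$ denote $\mathrm H(A^\star)$ in the Bayesian case and $\log K$ in the prior-free case. Round $k$ up to a power of two, and let $r_0$ be the least power of two that is at least $2\lambda^{-2}\log(2T^2)$. Set
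$$\varepsilon_0=\sqrt{kr_0(1+H)\log T/T}.$$
It suffices to bound the regret by $C\varepsilon_0T\log T$, which is trivial if $\varepsilon_0>1/2$. Otherwise let $\varepsilon=2^{-J}$ be the least power of two that is at least $\varepsilon_0$. Then $\varepsilon\ge2/T$ and $1\le J\le\log_2T$.

*The scales.* For $j=1,\dots,J$, put
$$v_j=2^{-j},\qquad m_j=kv_j/\varepsilon,\qquad r_j=r_0/v_j^2.$$
Since $m_jr_j\le kr_0/\varepsilon^2\le T$, the pairs $(m_j,r_j)$ are distinct elements of $\mathcal S$. Each satisfies the hypothesis of Lemma 9 at scale $v_j$, and is drawn with probability $\varepsilon v_j/(Zkr_0)$.

In an epoch with schedule $(m_j,r_j)$, let $W$ be the multiplier at scale $v_j$. For any other schedule, let $W\equiv1$. Define
$$p^+(a)=\frac{p(a)W(a)}{\sum_{a'}p(a')W(a')}.$$
The prior-free variant uses the update $p\leftarrow p^+$. For Algorithm 1, $p^+$ appears only in the analysis.

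*One epoch.* Fix $\theta$. Let $\delta_\theta(p)$ be the mean suboptimality gap of an action drawn from $p$, and let $q_j$ be the probability that this gap is at least $5v_j$. Every gap is either below $5\varepsilon$ or lies in some interval $[5v_j,10v_j)$. Hence $\delta_\theta(p)\le5\varepsilon+10\sum_jv_jq_j$. Averaging Lemma 9 over the schedule gives
$$\mathbb E_\theta\Big[\log\frac{p^+(a^\star)}{p(a^\star)}\Big]\ge\frac{\varepsilon}{Zkr_0}\sum_{j=1}^J\Big(\frac{v_jq_j}2-6\varepsilon\Big)\ge\frac{\varepsilon}{20Zkr_0}\big(\delta_\theta(p)-125J\varepsilon\big).\tag{7}$$

*Summing over epochs.* Let $p_n$ be the sampling distribution in epoch $n$, and let $N\le T$ be the number of epochs started. Let the last epoch run to completion, which can only increase the regret. The event $\{n\le N\}$ is determined before epoch $n$. We claim that
$$\mathbb E\sum_{n\le N}\log\frac{p_n^+(A^\star)}{p_n(A^\star)}\le\mathbb E\sum_{n\le N}\log\frac{p_{n+1}(A^\star)}{p_n(A^\star)}\le\mathbb E\log\frac1{p_1(A^\star)}=H.\tag{8}$$
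For the prior-free variant, the first step is an equality. For Algorithm 1 it is Gibbs' inequality: given the data through epoch $n$, the law of $A^\star$ is $p_{n+1}$, and $p_n^+$ is a known distribution. The second step telescopes.

The expected length of an epoch is $\bar\ell=|\mathcal S|/Z$. Given $\Theta$ and the past, the expected regret of epoch $n$ is $\bar\ell\,\delta_\Theta(p_n)$. No epoch is longer than $T$, so Wald's identity gives $\bar\ell\,\mathbb E[N]\le2T$. Applying (7) conditionally on $\Theta$ and the past, and then (8), we obtain
$$\mathbb E[\mathrm{Regret}(T)]\le\bar\ell\,\mathbb E\sum_{n\le N}\delta_\Theta(p_n)\le250J\varepsilon T+\frac{20|\mathcal S|kr_0H}{\varepsilon}.$$
Since $|\mathcal S|\le(1+\log_2T)^2$ and $\varepsilon_0\le\varepsilon\le2\varepsilon_0$, this is at most $C\varepsilon_0T\log T$. ∎

## 6 Conclusion and Future Work

A bound on the standard information ratio suffices for $\sqrt T$ regret with logarithmic dependence on the number of actions, however large the model class is. Obtaining it requires a change to Thompson Sampling, for which repeating actions is enough, and it costs an unavoidable extra factor $\sqrt\Gamma$.

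Several questions remain. Theorem 5 covers $\log K$ up to roughly $\Gamma^{1/3}$, and the optimal joint dependence for much larger action sets is open. For particular classes, such as linear ones, the extra factor is unnecessary, and we do not know whether Corollary 8 holds with $d$ in place of $d^{3/2}$. Finally, our guarantees are statistical: both posterior sampling and the computation of $U$ may be expensive.

## Appendix

- Appendix A proves the lower bound, Theorem 5.
- Appendix B gives the counterexamples of Proposition 6.
- Appendix C proves the converse, Proposition 7.
- Appendix D proves Corollary 8.

## A Lower bounding the regret of every policy

The optimal action is a word of length $h$. Each letter is hidden behind its own seed of about $D$ nats, and the letters must be learned in order.

### A.1 Construction

Put $B=D^3$, $N=\lceil e^D\rceil$ and $\epsilon=D/\sqrt n\le1/4$. Let $\mathcal A=[B]^h$, and give $\theta=(x,s)\in[B]^h\times[N]^h$ the uniform prior. The *key* of $\theta$ at level $l$ is $z_l(\theta)=(x_1,\dots,x_l,s_l)$. Since $\log K\le3D$, there are at most $hKN\le e^{6D}$ keys.

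Given signs $\xi(z,a)\in\{\pm1\}$ indexed by keys and actions, define
$$F_l(z,a)=\frac12+\epsilon\Big(\frac l{2h}+\frac{\xi(z,a)}{8\sqrt D}\Big).$$
Let $\ell(x,a)$ be the first position where $x$ and $a$ differ, with $\ell(x,x)=h+1$. Set
$$f_\theta(x)=\tfrac12+\epsilon,\qquad f_\theta(a)=F_l(z_l(\theta),a)\quad\text{if }\ell(x,a)=l\le h.$$
Because $h\le\sqrt D$, all means lie in $[1/2,3/4]$ and every $a\ne x$ has gap in $[3\epsilon/8,\epsilon]$. Means corresponding to different values of $\ell$ differ by at least $\epsilon/(4h)$.

We choose the signs independently and uniformly, and establish two properties. The first is the two-source extractor property of random matrices (Chor and Goldreich, 1988). The second is a form of soft covering (Wyner, 1975).

**Property 1.** *Let $k_0=\lceil32\log(2K)\rceil$ and $m_0=192D$. Let $\zeta,\zeta'$ be i.i.d. keys whose law has atoms at most $1/k_0$, and let $X$ be an independent action whose law has atoms at most $1/m_0$. Then $\mathbb P(\xi(\zeta,X)\ne\xi(\zeta',X))\ge1/4$.*

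It suffices that $\mathbb E_X|\mathbb E_\zeta\,\xi(\zeta,X)|\le1/2$. This expression is convex in each law, so it is enough to check uniform laws on $k_0$ keys and $m_0$ actions. Apply Hoeffding's inequality, with a union bound over the two sets and one sign per action. The failure probability is at most
$$e^{6Dk_0}(2K)^{m_0}e^{-k_0m_0/8}\le e^{-k_0m_0/16}.$$

For the second property, take a word $u$ of length $l-1$, a letter $j\in[B]$, a seed $i\in[N]$, and a transcript $\tau=(a_t,r_t)_{t\le n}$. Define the likelihood ratio
$$L_{u,j,i}(\tau)=\prod_{t:\ a_t\text{ begins with }u}\frac{\mathrm{Bern}\big(F_l((u,j,i),a_t)\big)(r_t)}{\mathrm{Bern}\big(\frac12+\frac{\epsilon l}{2h}\big)(r_t)},\qquad\tilde L=\min\{L,e^{D/4}\}.$$
For fixed $(u,\tau)$, the variables $\tilde L_{u,j,i}(\tau)$ are i.i.d. over $(j,i)$. Call their mean $\psi_u(\tau)$.

**Property 2.** *With $\delta=e^{-D/16}$, we have $\big|N^{-1}\sum_i\tilde L_{u,j,i}(\tau)-\psi_u(\tau)\big|\le\delta$ for all $u,j,\tau$.*

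By Hoeffding's inequality, each of these inequalities fails with probability at most $2\exp(-2e^{3D/8})$. There are at most $hK(2K)^n\le\exp(CDe^{D/4})$ of them. For large $D$ we can therefore fix signs with both properties.

### A.2 Bounding the information ratio

Fix any $\mu$. Let $X,X',X''$ be the optimal actions of $\Theta,\Theta',\Theta''$, with common law $p$. Then $\Delta\le\epsilon\,\mathbb P(X\ne X')$. Applying (1) on the event $X=X''\ne X'$ gives
$$V\ge c\epsilon^2\sum_ap(a)^2(1-p(a)).\tag{9}$$
If some $p(a)>1/2$, then $\Delta^2\le2\epsilon^2(1-p(a))\le CV$. Assume from now on that all $p(a)\le1/2$. It suffices to show $V\ge c\epsilon^2/D$.

Let $u$ be the longest word that is a prefix of $X$ with probability above $1/2$. Its length is $l-1$ for some $l\le h$. Let $p_j\le1/2$ be the probability of the prefix $uj$. If $X$ and $X''$ begin with $uj$ and $X'$ does not, then $\ell(X,X'')\ne\ell(X',X'')$. Hence
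$$V\ge c\,\epsilon^2h^{-2}\sum_jp_j^2.\tag{10}$$
Both $m_0$ and $h^2k_0$ are at most $CD$. So (9) and (10) finish the argument unless
$$\sum_ap(a)^2\le\frac1{32m_0}\qquad\text{and}\qquad\sum_jp_j^2\le\frac1{32k_0}.$$

In that case, let $S$ consist of the parameters whose word $x$ begins with $u$ and satisfies $p(x)\le1/(4m_0)$ and $p_{x_l}\le1/(4k_0)$. By Markov's inequality, each of the last two restrictions removes mass at most $1/8$. Thus $\mu(S)\ge1/4$.

Condition on $\Theta,\Theta',\Theta''\in S$. Property 1 applies to $z_l(\Theta)$, $z_l(\Theta')$ and $X''$. Moreover, $X''_l\in\{X_l,X'_l\}$ has probability at most $2/k_0\le1/8$. So with conditional probability at least $1/8$,
$$|f_\Theta(X'')-f_{\Theta'}(X'')|=\epsilon/(4\sqrt D).$$
By (1), $V\ge c\epsilon^2/D$. This proves $\Gamma\le CD$.

### A.3 Bounding the regret

We may assume the policy is deterministic. Divide time into $h$ phases of $n$ rounds. Call an action in phase $l$ a *hit* if it begins with $x_1\cdots x_l$. Every play of the optimal action is a hit.

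Let $P$ be the joint law of the parameter and the history. Define an auxiliary law $Q$ as follows. In phase $l$, every action $a$ beginning with $x_1\cdots x_{l-1}$ has mean $F_l(z_l(\theta),a)$, and all other actions keep their true means. The means under $P$ and $Q$ differ only at hits.

Under $Q$, the history before phase $l$ depends on $\theta$ only through $(x_{<l},s_{<l})$. Condition on these variables and on that history, and put $u=x_{<l}$. Then $(x_l,s_l)$ is uniform.

Let $P_0$ be the law of the transcript of phase $l$ when the actions beginning with $u$ are given mean $\frac12+\frac{\epsilon l}{2h}$. By (2), each round contributes a $\chi^2$-divergence of at most $\epsilon^2/(12D)=D/(12n)$. So every $L=L_{u,j,i}$ satisfies
$$\mathbb E_0L=1,\qquad\mathbb E_0L^2\le e^{D/12},\qquad\mathbb E_0[L-\tilde L]\le e^{-D/4}\,\mathbb E_0L^2\le\delta.$$

Given $x_l=j$, the transcript has law $P_0(\tau)N^{-1}\sum_iL_{u,j,i}(\tau)$. By Property 2, this law dominates the measure $P_0(\tau)(\psi_u(\tau)-\delta)_+$, which has mass at least $1-3\delta$ and does not depend on $j$. An action can be a hit for at most one $j$. Averaging over $j$, the expected fraction of hits under $Q$ is at most $1/B+3\delta\le2/B$.

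The chain rule and (2) now give, for large $D$,
$$D_{\rm KL}(Q\Vert P)\le\frac{16}3\epsilon^2\,\frac{2T}B=\frac{32h}{3D}\le\frac18.$$
By Pinsker's inequality, the expected fraction of hits under $P$ is at most $2/B+1/4\le1/3$. The regret is therefore at least
$$\frac23T\cdot\frac{3\epsilon}8=\frac D4\sqrt{hT}.$$
Substituting $h=\log K/(3\log D)$ proves Theorem 5. ∎

## B Regarding ordinary Thompson Sampling and rate distortion

We use a simple observation. If three elements of a totally ordered set are not all equal, their median compares differently (below, equal or above) with the other two. For i.i.d. variables, symmetry then gives
$$\mathbb P(X''\text{ compares differently with }X\text{ and }X')\ge\tfrac13\mathbb P(X\ne X').\tag{11}$$

*Proof of Proposition 6(a).* Let $\mathcal A=[K]$ and $\theta=(x,s)\in[K]\times\{\pm1\}^K$. Set
$$f_\theta(a)=\begin{cases}3/8+s_a/8&a<x,\\3/4&a=x,\\3/8&a>x.\end{cases}$$
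Means from different cases differ by at least $1/8$. For any $\mu$, (1) and (11) give $V\ge\mathbb P(X\ne X')/384$, while $\Delta\le\mathbb P(X\ne X')/2$. Hence $\Gamma\le96$.

Take the uniform prior, and consider a history of $t\le T$ distinct actions. After averaging over $s$, the rewards of the actions other than $x$ are independent $\mathrm{Bern}(3/8)$. The unnormalized posterior weight of a candidate $x$ is therefore $1$ if it is unplayed, and $2$ or $2/5$ if it has been played. Each candidate has posterior probability at most $2/(K-t)\le4/K$.

TS thus repeats an action within $T$ rounds with probability at most $\sum_{t<T}4t/K\le1/2$. After any history without repetition, it plays a suboptimal action with probability at least $1-4/K\ge1/2$. Every such action has gap at least $1/4$, so the regret is at least $T/16$. ∎

*Proof of Proposition 6(b).* Let $\mathcal A=\mathcal O=[2^{T+2}]\times[4T]$, ordered lexicographically. The cell of an element is its second coordinate. Put $\omega=\delta$ if $a$ and $\theta$ share a cell, and $\omega=1/4$ otherwise. Set
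$$f_\theta(a)=\begin{cases}3/4-2\omega&a<\theta,\\3/4&a=\theta,\\3/4-\omega&a>\theta.\end{cases}$$
Then $\pi_\star(\theta)=\theta$, and the partition has the stated property.

For any $\mu$, let $q_1=\mathbb P(\Theta\ne\Theta')$ and let $q_2$ be the probability that $\Theta,\Theta'$ lie in different cells. Then $\Delta\le2\delta q_1+q_2/2$, and (11) gives $V\ge\delta^2q_1/6$.

Suppose three parameters do not all share a cell. Then one of them, used as an action, has means differing by at least $1/8$ under the other two. If two share a cell, take one of those two, and otherwise take the median. Hence $V\ge q_2/384$, and
$$\Delta^2\le8\delta^2q_1+q_2/2\le240V.$$

Now let $\Theta=(x,j)$ be uniform and fix a deterministic policy. Consider a reference process in which action $(x',j')$ has mean $1/2$ if $x'>x$ and mean $1/4$ otherwise. It can be coupled to agree with the true process until an action with $x'=x$ or $j'=j$ is chosen.

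The reference process is independent of $j$, so it ever chooses $j'=j$ with probability at most $1/4$. The policy's decision tree contains fewer than $2^T$ actions, so it ever chooses $x'=x$ with probability at most $1/4$. With probability at least $1/2$, all $T$ actions of the true process therefore have gap at least $1/4$. ∎

## C Necessity of a bounded information ratio

The argument combines a dyadic decomposition, as in Bakhtiari et al. (2025), with the change of measure used in DEC lower bounds (Foster et al., 2021).

*Proof of Proposition 7.* Fix $\mu$ with $\Delta>\varepsilon$. Put $\bar f(a)=\mathbb Ef_\Theta(a)$ and $\eta(\theta,a)=f_\theta(a)-\bar f(a)$. Then $\Delta=\mathbb E\,\eta(\Theta,\pi_\star(\Theta))$. For a set $S$ of positive mass, define
$$V_S=\mathbb E\big[\eta(\Theta,\pi_\star(\Theta'))^2\mid\Theta,\Theta'\in S\big].$$

*Choosing a scale.* Let $v$ range over the numbers $2^j\Delta/2<1$ with $j\ge0$. There are $J\le C\log(e/\varepsilon)$ of them. Put $S_v=\{\theta:v<\eta(\theta,\pi_\star(\theta))\le2v\}$. Then
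$$\sum_vv\,\mu(S_v)\ge\Delta/4,\qquad V\ge\sum_v\mu(S_v)^2V_{S_v}.$$
By Cauchy–Schwarz, some $S=S_v$ of positive mass satisfies $V_S\le\tau v^2$, where $\tau=16JV/\Delta^2$. It suffices to show $\tau\ge c/\rho^2$. Suppose instead that $\tau\rho^2$ is smaller than a sufficiently small absolute constant.

*Choosing a subproblem.* Write $Y(\theta)=\bar f(\pi_\star(\theta))$. For $\theta,\theta'\in S$, optimality of $\pi_\star(\theta)$ gives
$$Y(\theta')-Y(\theta)\le2v-\eta(\theta,\pi_\star(\theta')).$$
Two independent draws from $\mu(\cdot\mid S)$ thus have $Y$-values more than $3v$ apart with probability at most $2\tau\le1/2$. So some interval of length $6v$ carries at least half the conditional mass of $Y$, and some interval of length $v/2$ carries at least $1/24$ of it. Let $S'\subseteq S$ correspond to this last interval. Then $V_{S'}\le576\tau v^2$.

Keep those $\theta'\in S'$ for which $\mathbb E[\eta(\Theta,\pi_\star(\theta'))^2\mid\Theta\in S']\le1152\tau v^2$. By Markov's inequality, they form a set $S''$ with at least half the mass of $S'$. Put $\nu=\mu(\cdot\mid S'')$ and $\mathcal B=\pi_\star(S'')$. For all $a\in\mathcal B$ and $\theta\in S''$,
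$$\mathbb E_\nu\,\eta(\Theta,a)^2\le2304\tau v^2,\qquad f_\theta(\pi_\star(\theta))-f_\theta(a)\ge v/2-\eta(\theta,a).\tag{12}$$

*Changing the measure.* Run any policy on $\mathcal B$ for $n=\lceil(9\rho/v)^2\rceil\le(20\rho/\varepsilon)^2$ rounds, with $\Theta\sim\nu$. Let $P$ be the joint law of the parameter and the history. Let $Q$ be the same law with rewards generated from $\bar f$.

Under $Q$ the actions are independent of $\Theta$. By (2) and (12),
$$D_{\rm KL}(Q\Vert P)\le Cn\tau v^2\le C\tau\rho^2\le1/8.$$
By (12) and Markov's inequality, the expected fraction of rounds with $\eta(\Theta,A_t)\le v/4$ is at least $3/4$ under $Q$. By Pinsker's inequality it is at least $1/2$ under $P$. Each such round costs at least $v/4$, so the regret is at least $nv/8>\rho\sqrt n$. This contradicts the hypothesis. ∎

## D Extension to unknown sigmoidal links

Every real square matrix satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\Vert M\Vert_F^2$ (Russo and Van Roy, 2016, Fact 10). We use the following standard consequence (cf. Alon, 2009).

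**Lemma 10.** *If an $n\times n$ matrix has rank at most $d$, unit diagonal, and off-diagonal entries of absolute value at most $(2d)^{-1/2}$, then $n\le2d$.*

*Proof.* The trace inequality gives $n^2\le d\,(n+n^2/(2d))$. ∎

*Proof of Corollary 8.* We may assume $d\le T$. Put $\rho=1/(2dT)$, and restrict the actions to a maximal $\rho$-separated subset of $\mathcal W$. This set has $K\le(1+2/\rho)^d$ elements.

For $\theta=(w,g)$, let $\pi_\star(\theta)$ be an element nearest to $w$. It is optimal in the restricted problem and lies within distance $\rho$ of $w$. Concavity gives $g(1)-g(x)\le1-x$ on $[0,1]$, so the restriction adds at most $\rho T\le1$ to the regret.

Put $\lambda=1/(30\sqrt{2d})$. We show that the restricted problem is $(Cd\log T,\lambda)$-robust, after which Theorem 2 gives the result.

Take a $(v,\lambda)$-fragile family $(w_i,g_i)$ with $v\ge2/T$. Write $t_{ij}=\langle a_i,w_j\rangle$ and $\sigma=\lambda v$. We divide the indices into three types.

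*Indices with $y_i<1/2-\sigma$.* For distinct such indices, $g_j(t_{ij})<1/2$, so $t_{ij}<0$ and $G_{ij}:=\langle w_i,w_j\rangle\le\rho$. If there are $n$ of them, then
$$\sum_{i,j}(\rho-G_{ij})(1+G_{ij})\ge-2n.$$
Since $\sum_{i,j}G_{ij}\ge0$, the trace inequality gives $n^2/d\le\Vert G\Vert_F^2\le\rho n^2+2n$. Hence $n\le4d$.

*Indices with $|y_i-1/2|\le\sigma$.* For distinct such indices, symmetry of the link gives $g_j(|t_{ij}|)\le1/2+2\sigma$, whereas $g_j(t_{jj})\ge1/2+v-\sigma$. Monotonicity gives $|t_{ij}|<t_{jj}$. Concavity and $g_j(0)=1/2$ then give
$$|t_{ij}|/t_{jj}\le2\lambda/(1-\lambda)\le3\lambda.$$
Lemma 10, applied to the matrix $(t_{ij}/t_{jj})$, bounds their number by $2d$.

*Indices with $y_i>1/2+\sigma$.* Split these into at most $\log_2T$ groups according to $b-y_i\in[u,2u)$, where $u\in\{v,2v,4v,\dots\}$. Fix one group. Cut $[u,2u)$ into $\lceil1/\lambda\rceil$ intervals of length at most $\lambda u$. Within each interval, match the indices into ordered pairs $(i,i')$. At most $\lceil1/\lambda\rceil$ indices remain unmatched.

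Fix a pair $(j,j')$. For every index $i\ne j$ in the group, $1/2<g_j(t_{ij})<b$, so $z_i:=t_{jj}-t_{ij}$ lies in $(0,t_{jj})$. The function
$$F(z)=g_j(t_{jj})-g_j(t_{jj}-z)$$
is convex on $[0,t_{jj}]$ and vanishes at zero. Therefore
$$z'/z\le F(z')/F(z)\qquad\text{whenever }z\le z'\text{ and }F(z)>0.\tag{13}$$
With $s=g_j(t_{jj})-b\ge0$, every $F(z_i)$ lies in $[s+u/2,\ s+5u/2]$. By (13), $z_i\le5z_{j'}$.

For any other pair $(i,i')$ we have $|F(z_i)-F(z_{i'})|\le3\lambda u$. Applying (13) again,
$$|z_i-z_{i'}|\le6\lambda\min\{z_i,z_{i'}\}\le30\lambda z_{j'}.$$
The matrix indexed by pairs, with entries $\langle a_i-a_{i'},w_j\rangle/(t_{jj}-t_{j'j})$, thus has rank at most $d$, unit diagonal, and off-diagonal entries of absolute value at most $30\lambda=(2d)^{-1/2}$. By Lemma 10 there are at most $2d$ pairs. The group has at most $4d+\lceil1/\lambda\rceil\le47d$ members.

Altogether, the family has at most $6d+47d\log_2T$ members. ∎
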